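# THE CRITICAL GAIN FOR STOCHASTIC APPROXIMATION OF ANALYTIC CASCADES OF GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade of gradients of depth $k$ is a triangular ordinary differential equation (ODE) in which each of $k$ layers descends its own cost, and each cost depends on the preceding layers. We study stochastic approximations of cascades with real analytic costs, assuming nothing about their equilibria. For $k\ge2$ and gains $n^{-\alpha}$, $0<\alpha\le1$, we prove the following. a) If $\alpha>1-\frac1{2k}$ and the noise is a martingale difference with bounded conditional variance, almost every bounded trajectory converges. b) If $\alpha\le1-\frac1{2k}$, there is a polynomial cascade of depth $k$ with bounded independent centered noise whose trajectory, with positive probability, is bounded and accumulates on a whole segment. Part a) rests on a shadowing theorem with polynomial rates, which requires no hyperbolicity and loses essentially one power of time per layer.

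**Key words.** stochastic approximations, cascades of gradients, shadowing, subanalytic sets, neural networks

**AMS subject classifications.** 62L20, 34D05, 37C50, 32B20

## Introduction

Consider the recursion

$$w_{n+1}-w_n=\gamma_n\big(\overline H(w_n)+u_n\big),\tag{1}$$

where $\overline H$ is a vectorfield, $u_n$ is a noise, and the gains $\gamma_n>0$ satisfy $\sum\gamma_n=\infty$. Benaïm (1996) showed that, under the Kushner–Clark assumptions, the limit set of (1) is internally chain-recurrent for $\overline H$. His motivation came from "hybrid" learning rules, which train each layer of a neural network on a separate cost. Their averaged ODE is a *cascade of gradients*,

$$\frac{dw^j}{dt}=-\nabla_{w^j}E_j(w^1,\dots,w^j),\qquad j=1,\dots,k.\tag{2}$$

For $k=2$ he deduced convergence when the equilibria are isolated (his Proposition 8.3). His shadowing theorem (Theorem 5.2) does not need isolated equilibria. It does need gains that decay exponentially on the time scale of the ODE, which excludes $\gamma_n=n^{-\alpha}$ with $\alpha<1$. Since networks with redundant parameters have continua of equilibria, the following problem remains.

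> *If the costs are real analytic and nothing is assumed about the equilibria, which gains make the bounded trajectories of* (1) *converge?*

For one layer, the Łojasiewicz inequality gives convergence for $\alpha>3/4$ (Tadić (2015)), and for $\alpha>2/3$ under further moment conditions (Dereich and Kassing (2021)); see also Benaïm (2016). This method does not extend to two layers. The first layer may converge as slowly as $t^{-\delta}$, so that the second is a gradient system with a nonintegrable perturbation, outside the scope of Huang and Takáč (2001) and Chill and Jendoubi (2003). The second layer can also magnify small oscillations of the first. One must therefore know *how* each layer approaches its limit.

For exact trajectories of a single gradient, this is the subject of Thom's gradient conjecture, proved by Kurdyka, Mostowski, and Parusiński (2000), and of the stronger non-oscillation conjecture. Proofs of the latter appear in the recent preprints arXiv:2612.21513 and arXiv:2612.33902. A noisy trajectory does oscillate, and our task is to find the scale above which it does not. The outcome is an exact answer for power-law gains:

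> *For depth $k\ge2$, the gain $n^{-\alpha}$, $0<\alpha\le 1$, guarantees convergence of bounded trajectories for all analytic cascades and all martingale noises of bounded conditional variance if and only if $\alpha>1-\frac1{2k}$.*

The threshold does not involve the dimension, the Łojasiewicz exponents, or the expansion rate. It equals $3/4$ for two layers. The gains $c/n$ work at every depth and for every $c>0$, while no exponent $\alpha<1$ works at every depth. We make no optimality claim for $k=1$.

Section 1 states the deterministic results. Section 2 derives the probabilistic theorem and proves that it is sharp. The deterministic results are proved in §§3–6, without using the two preprints above. Section 7 returns to neural networks.

Several ideas are borrowed. Curves of minimal gradient are used as in Kurdyka (1998). Hypersurfaces that can be crossed in only one direction appear in Kurdyka, Mostowski, and Parusiński (2000). Bounding the speed of a moving definable set by that of a definable selection comes from Daniilidis and Drusvyatskiy (2017). The orthogonality conditions of §4 are of the kind used in modulation theory, and the case distinction in §5 is modeled on pseudo-Cauchy sequences in valuation theory.

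## 1. A deterministic theorem

**Notation and definitions.** We put $\tau_n=\sum_{i<n}\gamma_i$ and write $|\cdot|$ for Euclidean norms. An *analytic cascade of depth $k$* is the vectorfield $\overline H$ of (2), where $w^j\in\mathbf R^{m_j}$ and each $E_j$ is real analytic. Curves are defined on half-lines, and statements about them concern large $t$.

**THEOREM 1.1.** *Let $\overline H$ be an analytic cascade of depth $k$, and let $\{w_n\}$ solve* (1). *Assume that*

- A1) *$\{w_n\}$ is bounded.*
- A2) *The series $\sum\gamma_iu_i$ converges and, for some $\nu>1$,*
$$\gamma_n+\Big|\sum_{i\ge n}\gamma_iu_i\Big|=O(\tau_n^{-\nu}).$$

*Then the following hold.*

(a) *If $j\le k$, $j<\nu$, and $\epsilon>0$, the first $j$ equations of* (2) *have a solution $(w_*^1,\dots,w_*^j)$ such that*
$$w_n^i-w_*^i(\tau_n)=O\big(\tau_n^{-(\nu-i+1)+\epsilon}\big),\qquad i=1,\dots,j.$$

(b) *If $\nu>k-1$, then $\{w_n\}$ converges to an equilibrium of $\overline H$.*

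This theorem follows from two results on a single layer driven by the preceding ones.

*Definable* means globally subanalytic, that is, definable in the o-minimal structure $\mathbf R_{\rm an}$. A curve is *non-oscillating* if, for each definable set, it eventually stays inside that set or eventually stays outside. A continuous curve is *generic* if it eventually avoids each nowhere dense definable set. Generic curves are non-oscillating, since definable sets have nowhere dense boundaries.

A *driver* is a generic $C^1$ curve $s(t)$ whose first coordinate is $t$ and which solves a definable equation $\dot s=Z(s)$. The simplest driver is $s(t)=t$. A *potential* is a definable $C^2$ function $E(s,w)$ on $U\times\mathbf R^m$, where $U$ is open and contains $s(t)$ for large $t$.

**THEOREM 1.2.** *Let $s$ be a driver and $E$ a potential. Let $\epsilon>0$ be rational, and let $h_*$ be either $0$ or $t^{-\mu}$ with $\mu>0$ rational. Let $w$ be a bounded $C^1$ curve with*
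$$|\dot w+\nabla_wE(s,w)|\le h_*\,t^{-1-\epsilon}.$$

(a) *There is a $C^1$ curve $p$ such that $w-p=O(h_*)$ and $(s,p)$ is non-oscillating. In particular $w$ converges.*

(b) *If $h_*>0$, then $p$ can be chosen so that every definable function of $(s,p)$ that is bounded along the curve is eventually $C^1$ in $t$, with integrable derivative.*

The case of interest here is $h_*>0$. The case $h_*=0$ comes out of the same argument and is needed to pass from one layer to the next. For autonomous $E$ it is the non-oscillation theorem cited in the introduction.

**THEOREM 1.3.** *Let $s$ be a driver and $E$ a potential such that $\nabla_w^2E(s(t),\cdot)$ is bounded and Lipschitz, uniformly in $t$. Let $w$ be bounded and continuous. Suppose that, for some $\nu>1$ and some $C^1$ curve $\hat w$,*
$$\frac{d\hat w}{dt}=-\nabla_wE(s,w),\qquad w-\hat w=O(t^{-\nu}).$$
*Then for each $\nu'<\nu$ the equation $\dot w_*=-\nabla_wE(s,w_*)$ has a solution with $w-w_*=O(t^{-\nu'})$.*

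## 2. Convergence of stochastic approximation processes

In this section $\{\mathcal F_n\}$ is a filtration, $w_n$ is $\mathcal F_n$-measurable, and $\mathbf E(u_n\mid\mathcal F_n)=0$.

**THEOREM 2.1.** *Let $\overline H$ be an analytic cascade of depth $k\ge2$. Assume that*
$$\sum_n\gamma_n^2\tau_n^{2\nu}<\infty\quad\text{for some }\nu>k-1.\tag{3}$$
*Then $\{w_n\}$ converges to an equilibrium almost surely on the event*
$$\Big\{\sup_n|w_n|<\infty,\ \ \sup_n\mathbf E(|u_n|^2\mid\mathcal F_n)<\infty\Big\}.$$
*Condition* (3) *holds for $\gamma_n=c(n+1)^{-\alpha}$ whenever $c>0$ and $1-\frac1{2k}<\alpha\le1$.*

*Proof.* On this event the martingale $\sum\gamma_n\tau_n^\nu u_n$ has finite conditional variance, so it converges almost surely. Abel summation gives $\sum_{i\ge n}\gamma_iu_i=o(\tau_n^{-\nu})$, and (3) gives $\gamma_n=o(\tau_n^{-\nu})$. Thus Theorem 1.1(b) applies.

For $\alpha<1$, the series in (3) converges if and only if $\alpha>(2\nu+1)/(2\nu+2)$. For $\alpha=1$ it converges for every $\nu$. □

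**Optimality.** Let $k\ge2$ and $\kappa=12k$. Take $(\eta,\varphi^1)\in\mathbf R^2$ as the first layer, followed by the scalar layers $\varphi^2,\dots,\varphi^{k-1},v$, with costs

$$\begin{aligned}E_1&=\tfrac14\eta^4+\tfrac\kappa2\eta^2(\varphi^1)^2,\\ E_j&=\tfrac\kappa2\eta^2(\varphi^j)^2-\varphi^{j-1}\varphi^j\qquad(1<j<k),\\ E_k&=-\varphi^{k-1}\big(v-\tfrac13v^3\big).\end{aligned}\tag{4}$$

**THEOREM 2.2.** *Let $0<\alpha\le1-\frac1{2k}$, $\gamma_n=(n+1)^{-\alpha}$, and $\vartheta=k(1-\alpha)-\frac12\ge0$. Let the noise act on $\varphi^1$ only and equal $u_n=c(n+1)^{-\vartheta}\xi_n$, where the $\xi_n$ are independent uniform signs. For a suitable initial condition and all small $c>0$, with positive probability the process* (1), (4) *is bounded and has limit set $\{0\}\times[-1,1]$.*

At the critical exponent $\vartheta=0$, so the noise is then identically distributed.

*Proof.* Put $T_n=\tau_n+T_0$ with $T_0$ large, and $\Lambda_n=(\log T_n)^{1/4}$. Start from $\eta_0=(2T_0)^{-1/2}$, with all other coordinates zero.

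By the choice of $\vartheta$, $\gamma_n\mathbf Eu_n^2$ is of order $T_n^{1-2k}$. Hence $M_n=\sum_{i\ge n}\gamma_iu_i$ has variance of order $T_n^{2-2k}$. Hoeffding's maximal inequality on the blocks $2^l\le T_n<2^{l+1}$ and the Borel–Cantelli lemma show that $\sup_n|M_n|T_n^{k-1}/\Lambda_n$ is almost surely finite. This supremum is proportional to $c$. For small $c$, therefore, the event
$$|M_n|\le\Lambda_nT_n^{1-k}\quad\text{for all }n$$
has positive probability. We work on this event.

We claim that for all $n$ and $1\le j<k$,
$$T_n\le\eta_n^{-2}\le3T_n,\qquad|\varphi_n^1+M_n|\le2\Lambda_nT_n^{1-k},\qquad|\varphi_n^j|\le3\Lambda_nT_n^{j-k}.\tag{5}$$
These bounds hold for $n=0$. Assume them at step $n$, and put $a_n=\kappa\gamma_n\eta_n^2\in[4k\gamma_n/T_n,1]$. The quantities $\varphi^1_n+M_n$ and $\varphi^j_n$, $j\ge2$, satisfy recursions $x_{n+1}=(1-a_n)x_n+f_n$, with $f_n=a_nM_n$ and $f_n=\gamma_n\varphi_n^{j-1}$ respectively. If $B_n$ is the corresponding bound in (5), then $|f_n|\le a_nB_n/2$ and $B_{n+1}\ge(1-a_n/2)B_n$. So these bounds propagate, and the bound on $\varphi^1_{n+1}$ follows. Finally,
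$$\eta_{n+1}^{-2}-\eta_n^{-2}=2\gamma_n\big(1+O(\Lambda_n^2/T_n)\big),$$
with a constant depending only on $k$. This proves (5) when $T_0$ is large. It also gives $\kappa\eta_n^2=6k/T_n+O(T_n^{-3/2})$.

Set $Y_n^j=T_n^{k-j}\varphi_n^j=O(\Lambda_n)$ and $N_n=\sum_{i<n}T_{i+1}^{k-1}\gamma_iu_i$. Up to summable errors,
$$Y^1_{n+1}-Y^1_n=N_{n+1}-N_n-\frac{\gamma_n}{T_n}(5k+1)Y_n^1,$$
$$Y^j_{n+1}-Y^j_n=\frac{\gamma_n}{T_n}\big(Y_n^{j-1}-(5k+j)Y_n^j\big)\qquad(1<j<k).$$
Summing these relations successively, we obtain
$$S_n:=\sum_{i<n}\gamma_i\varphi_i^{k-1}=\frac{N_n}{\prod_{j=1}^{k-1}(5k+j)}+O(\Lambda_n).$$
The increments of $N_n$ are independent and tend uniformly to zero, and its variance is of order $\log T_n$. By the central limit theorem and Kolmogorov's zero-one law, $N_n/\sqrt{\log T_n}$ is almost surely unbounded above and below. So is $S_n$.

With $x_n=\gamma_n\varphi_n^{k-1}$, we have $1\pm v_{n+1}=(1\pm v_n)(1\pm x_n(1\mp v_n))$. Here $|x_n|\le1/4$ and $\sum x_n^2<\infty$. Hence $|v_n|<1$ and $\operatorname{artanh}v_n=S_n+O(1)$. Since $v_{n+1}-v_n\to0$, the limit set of $v_n$ is $[-1,1]$. The other coordinates tend to zero by (5). □

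## 3. Fields of definable functions

We use $C^p$ cell decomposition, monotonicity, definable choice, and dimension theory; see van den Dries (1998) and van den Dries and Miller (1996). We also use the preparation theorem of Lion and Rolin (1997): if $f(\theta,x)$ is definable and $x\in\mathbf R$, its domain splits into finitely many cells, on each of which
$$f=a(\theta)\,|x-c(\theta)|^p\,u(\theta,x),$$
with $a,c$ definable, $p$ rational, and $u$ bounded between positive constants.

For a set $N$ in the variables $(s,x)$, its fiber over $s$ is written $N_s$.

**LEMMA 3.1.** *For every definable $f(s,x)$ there are a constant $C$ and a closed nowhere dense definable set $N$, outside which $f$ is $C^1$ and $|\nabla_xf|\le C|f|/\operatorname{dist}(x,N_s)$.*

*Proof.* Treat one coordinate $x_i$ at a time, the others being parameters. Let $N$ contain the centers $c$, the boundaries of the cells, and the points where $f$ is not $C^1$. Enlarge it so that on each complementary interval either $f=0$, or $\partial_if/f$ is monotone and of constant sign.

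Let $\delta$ be the distance to $N$ along the line. By preparation, $f$ varies by a bounded factor on $[x_i-\delta/2,x_i+\delta/2]$. On one half of this interval $|\partial_if/f|$ is at least its value at $x_i$. Hence $\delta|\partial_if/f|\le C$. □

**Types.** A *type* $q$ is an ultrafilter of definable subsets of a Euclidean space. It is *generic* if no member is nowhere dense. Its *field* $L$ consists of the definable real functions, identified when they agree on a member of $q$. A non-oscillating curve has a type, and $L$ is then the field of germs of definable functions along the curve. For a generic type, partial derivatives are derivations of $L$. We tacitly shrink members of $q$ so that they are open and the functions in use are smooth enough on them.

Definable choice and the proof of Łoś's theorem give the *transfer principle*: a first-order statement of $\mathbf R_{\rm an}$ holds for $f_1,\dots,f_l\in L$ if and only if it holds for their values on a member of $q$. In particular $L$ is real closed and o-minimal. Continuous definable functions attain their extrema on nonempty closed bounded definable subsets of $L^m$.

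We write $f\preceq g$ if $|f|\le C|g|$ for some real $C$, and $f\prec g$ if this holds for every real $C>0$. Let $\mathcal O=\{g\in L:g\preceq1\}$. Each $g\in\mathcal O$ differs from a real number by an element $\prec1$.

**Clearances.** Let $s$ be a driver, and let $(s,x)$, $x\in\mathbf R^d$, be a generic curve with type $q$ and field $K$. A *clearance* is an element
$$\ell=\min\big(t,\operatorname{dist}(x,N_s)\big)\in K_{>0},$$
where $N$ is closed, definable, and nowhere dense. A function of $t$ is *small* if it is $o(\ell)$ for every clearance $\ell$. Lemma 3.1 has two consequences.

- (S1) If $h\in K$ is small, then $\nabla_xh\prec1$, and $h\nabla_xf\prec f$ for every $f\in K$.
- (S2) If $\hat x-x$ is small, then $(s,\hat x)$ has type $q$, and $f(s,\hat x)=(1+o(1))f(s,x)$ for every $f\in K$.

**Gaps.** A *gap* is a partition $K_{>0}=\mathcal A\cup\mathcal B$ with $\mathcal A<\mathcal B$, such that both parts are stable under multiplication by positive reals and all clearances lie in $\mathcal B$. By cell decomposition, a gap determines a generic type in the variables $(s,x,\rho)$. This type is generated by the sets
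$$\{(s,x)\in Y,\ h_1\le\rho\le h_2\},\qquad Y\in q,\ h_1\in\mathcal A,\ h_2\in\mathcal B.$$
If $\mathcal A$ is empty, the lower bound is replaced by $\rho>0$.

**LEMMA 3.2.** *In the field of a gap, $\rho\,\nabla_{(x,\rho)}f\preceq f$ for every $f$.*

*Proof.* Take $N$ from Lemma 3.1 for the variables $(x,\rho)$. Over a member of $q$ it is a finite union of graphs $\rho=c_l(s,x)$. Each $c_l$ satisfies $c_l\prec\rho$ or $\rho\prec c_l$. Since $\rho\prec\ell$ for every clearance, a displacement of $x$ by at most $\rho$ remains in that member of $q$ and changes $c_l$ by a factor $1+o(1)$. Hence $\operatorname{dist}((x,\rho),N_s)\ge\rho/2$. □

## 4. Moving frames

We shall write $w=P+hy$, with a moving center $P$ and a moving scale $h$. Infinitesimal translations and dilations are gradient fields, and this allows $y$ to retain a gradient structure.

Fix a driver and a potential, and put $\iota=t^{-1-\epsilon}$. Let $q$ be a generic type in variables $(s,x)$, $x\in\mathbf R^d$, which projects to the type of the driver. Let $L$ be its field. We allow $s$ to be enlarged by a parameter whose velocity is zero. The derivations $\partial_0=Z\cdot\nabla_s$ and $\partial_i=\partial/\partial x_i$, $1\le i\le d$, commute.

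For $P\in L^m$, $h\in L_{>0}$, and $0\le i,j\le d$, put $\Gamma_{ij}=\partial_iP\cdot\partial_jP+\partial_ih\,\partial_jh$. We call $(P,h)$ a *frame* if

- (F1) $\partial_iP\preceq1$ and $\partial_ih\preceq1$ for $i\ge1$, and the matrix $(\Gamma_{ij})_{i,j\ge1}$ is at least the identity;
- (F2) $h\,\partial_if\preceq f$ for $i\ge1$ and all $f\in L$.

Subtracting a real constant in (F2) shows that $h\,\partial_ig\prec1$ for $g\in\mathcal O$ and $i\ge1$.

For $0\le i\le d$ define
$$U_i(y)=\partial_iP\cdot y+\tfrac12\partial_ih\,(|y|^2-1),\qquad\xi_i(y)=\nabla_yU_i=\partial_iP+y\,\partial_ih,$$
and let
$$F(y)=E(s,P+hy)+hU_0(y).$$
Derivations applied to $U_i$ or $F$ act with $y$ held fixed. Direct computation gives
$$\xi_i\cdot\xi_j=\Gamma_{ij}+U_i\,\partial_jh+U_j\,\partial_ih,\qquad\partial_iU_j=\partial_jU_i.\tag{6}$$

Fix a real $R\ge2$. A *state* is a pair $(y,\zeta)$ such that
$$|y|\le R,\qquad U_1(y)=\dots=U_d(y)=0,\qquad|\zeta|\le\iota.$$
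A *motion* is a $C^1$ curve $(s,x,y)$, with $\dot s=Z(s)$, such that $w=P+hy$ satisfies $\dot w=-\nabla_wE+h\zeta$ and $(y,\zeta)$ is a state at each time. With $D=\partial_0+\sum_{i\ge1}\dot x_i\partial_i$, a motion satisfies
$$\nabla_yF=-h^2(\dot y-\zeta)-h\sum_{j\ge1}\dot x_j\xi_j,\qquad\xi_i\cdot\dot y+DU_i=0\quad(i\ge1).\tag{7}$$
Eliminating $\dot y$ leaves a linear system for $\dot x$ with matrix $\Gamma_{ij}-h\,\partial_jU_i$. This matrix is invertible by (F1) and (F2). So (7) defines $\dot x$ and $\dot y$ as continuous definable functions of the state. A dot over a function of $(s,x,y)$ denotes its derivative along this velocity field.

By transfer, an inequality between such derivatives can be checked on states with coordinates in $L$. For such a state, $D$ is a derivation of $L$. Its *level* is $b=F(y)\in L$ and its *speed* is $\sigma=|\dot y|+\iota$. Here $y$ is itself a function of $(s,x)$, and $Dy$ must be distinguished from $\dot y$.

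For $e\in L$, define the derivation $\partial^e=\partial_0+\sum_{j\ge1}X_j^e\partial_j$ by
$$\partial^eP\cdot\partial_iP+\partial^eh\,\partial_ih=-\partial_ie\qquad(1\le i\le d).\tag{8}$$
By (F1) and (F2), for $e,e'\in L$ and $g\in\mathcal O$,
$$X^e-X^{e'}\preceq|e-e'|/h,\qquad\partial^eg-\partial^{e'}g\prec|e-e'|/h^2.\tag{9}$$

**LEMMA 4.1.** *Consider a state over $L$ with level $b$. If $G(s,x,v)$ is definable and $C^1$ near the graph of $b$, then*
$$\frac d{dt}G(F)=D[G(b)]-h^2\,\partial_vG(b)\,(\dot y-\zeta)\cdot(\dot y-Dy).\tag{10}$$
*Moreover, for $e\in L$ and $g\in\mathcal O$,*
$$\frac{\dot x-X^e}h\preceq\sigma+\frac{|b-e|}{h^2},\qquad Dg-\partial^eg\prec\sigma+\frac{|b-e|}{h^2}.\tag{11}$$

*Proof.* The chain rule gives $\dot F-Db=\nabla_yF\cdot(\dot y-Dy)$. Applying $D$ to the identity $U_i(y)=0$ and using (7) gives $\xi_i\cdot(\dot y-Dy)=0$ for $i\ge1$. Now (10) follows from (7).

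For (11), let $i\ge1$ and write $\partial_ib=\partial_iF+\nabla_yF\cdot\partial_iy$. By (6) and (7),
$$\partial_iF=-\Gamma_{i0}-\sum_j\Gamma_{ij}\dot x_j-h\,\xi_i\cdot(\dot y-\zeta)+h\,\partial_0U_i.$$
Since $\xi_j\cdot\partial_iy=-\partial_jU_i$ for $j\ge1$, we also have
$$\nabla_yF\cdot\partial_iy=-h^2(\dot y-\zeta)\cdot\partial_iy+h\sum_j\dot x_j\,\partial_jU_i.$$
Adding, and using $DU_i=-\xi_i\cdot\dot y$, we get
$$\sum_j\Gamma_{ij}(\dot x_j-X_j^b)=-h\,\xi_i\cdot(2\dot y-\zeta)-h^2(\dot y-\zeta)\cdot\partial_iy\preceq h\sigma.$$
Together with (9), this proves (11). □

For $e\in L$ put
$$I_e=\{\psi\in L:\ |\psi|\le\partial^eg\text{ for some }g\in\mathcal O\}.$$
This is an order-convex real vector space, so each of its elements is $\prec$ each element outside it. It contains $\iota=\partial^e(-t^{-\epsilon}/\epsilon)$.

Call a state *fast* if $Dg\prec\sigma$ for every $g\in\mathcal O$. By (11), a state is fast whenever, for some $e$,
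$$|b-e|/h^2\preceq\sigma\quad\text{and}\quad\sigma\notin I_e.\tag{12}$$
At a fast state $\iota\prec\sigma$ and $Dy\prec\sigma$, so the scalar product in (10) is $(1+o(1))\sigma^2$. Thus, at a fast state and for real $c>0$,
$$G(b)\in\mathcal O\ \text{ and }\ h^2\sigma\,\partial_vG(b)\ge c\quad\Longrightarrow\quad\frac d{dt}G(F)\le-\frac c2\sigma.\tag{13}$$

**LEMMA 4.2.** *There are $e_1<\dots<e_J$ in $L$, called critical levels, with the following properties.*

(a) *Every state has $b\in[e_1,e_J]$ and $\min_j|b-e_j|\le2R\sqrt m\,h^2\sigma$.*

(b) *On each band $e_j<v<e_{j+1}$ there is a bounded definable $C^1$ function $\Psi_j(s,x,v)$ such that $h^2\sigma\,\partial_v\Psi_j(b)\ge1$ for all states with level in the band.*

*Proof.* For each attained level $v$, choose definably a state of least speed $\sigma_*(v)$, with first component $y_*(v)$. Where $y_*$ is differentiable in $v$, we have $\xi_i\cdot y_*'=0$ for $i\ge1$ and $\nabla_yF\cdot y_*'=1$. So (7) gives $|y_*'|\ge1/(h^2\sigma_*)$.

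Choose the $e_j$ so that each band either contains no attained level, in which case we put $\Psi_j=0$, or consists of attained levels and has the following properties: $y_*$ is $C^1$ in $(s,x,v)$, $\sigma_*$ is monotone in $v$, and a fixed signed coordinate of $y_*'$ is at least $|y_*'|/\sqrt m$. Let $\Psi_j$ be $\sqrt m$ times that signed coordinate of $y_*$. This gives (b).

Now move from $b$ to the end of its band in the direction in which $\sigma_*$ does not increase. Along the way $\partial_v\Psi_j\ge1/(h^2\sigma)$, while $|\Psi_j|\le R\sqrt m$. The mean value theorem gives (a). □

Call $e_j,e_{j+1}$ *linked* if $(e_{j+1}-e_j)/h^2\in I_{e_j}$, and *separated* otherwise. By (9), linked levels have the same space $I_e$. The midpoints of the separated pairs divide $L$ into closed intervals, called *zones*. In each zone choose a critical level $e$ as its *reference level*, and put $I=I_e$ and $f=(F-e)/h^2$.

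**LEMMA 4.3.** (a) *If $e_j,e_{j+1}$ are separated, then $\kappa=(F-e_j)/(e_{j+1}-e_j)$ satisfies $\dot\kappa<0$ wherever $1/4\le\kappa\le3/4$.*

(b) *For every zone and every $\psi\in I$ there is a bounded continuous definable function $V(s,x,F)$ on the zone, made of at most three $C^1$ pieces, each of which satisfies*
$$\dot V\le-(\sigma+|f|+|\psi|).$$

*Proof.* (a) Lemma 4.2 gives $(e_{j+1}-e_j)/h^2\preceq\sigma$. Hence (12) holds with $e=e_j$, and (13) applies to $\kappa$.

(b) Choose a positive $\psi_0\in I$ such that all critical levels of the zone lie within $h^2\psi_0$ of $e$. By Lemma 4.2 and (11), every state in the zone satisfies
$$|f|\le2R\sqrt m\,\sigma+\psi_0,\qquad Dg-\partial^eg\prec\sigma+\psi_0\quad(g\in\mathcal O).\tag{14}$$

Let $\Psi_+$ and $\Psi_-$ be the functions of Lemma 4.2 on the bands just above and just below the critical levels of the zone. If such a band is absent, take the function to be zero. A state with $f\notin I$ is fast, by (14) and (12). It therefore satisfies $\frac d{dt}\Psi_\pm(F)\le-\sigma/2$, the sign being that of $f$.

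The values $|f|>\psi_0$ at which this inequality fails form a definable subset of $I$, bounded in $L$. If this set is nonempty, its supremum is at most twice one of its elements, and so lies in $I$. Hence there is $\psi_1\in I$, $\psi_1>\psi_0$, such that
$$\frac d{dt}\Psi_\pm(F)\le-\frac\sigma2\qquad\text{when }\pm f\ge\psi_1.\tag{15}$$

Next let $|f|\le\psi_1$ and put $\Phi=f/\psi_1$. Both $\Phi$ and $y$ are bounded. So (10) and (14) give
$$\psi_1\dot\Phi\le-\sigma^2/2+\psi_2^2,$$
for some $\psi_2\in I$ that may depend on the state. The square root of $(\psi_1\dot\Phi+\sigma^2/2)^+$ attains its maximum over these states. Thus one $\psi_2\in I$, which we take $\ge\psi_1$, works for all of them. With $g_1=\psi_1/\psi_2\in\mathcal O$, it follows that
$$\frac d{dt}\frac f{\psi_2}\le-\frac{\sigma^2}{2\psi_2}+\psi_2+|\dot g_1|\le-\sigma+2\psi_2+|\dot g_1|.\tag{16}$$

Define
$$V_0=\begin{cases}f/\psi_2&\text{if }|f|\le\psi_1,\\ 2\Psi_\pm(F)-2\Psi_\pm(e\pm h^2\psi_1)\pm g_1&\text{if }\pm f\ge\psi_1.\end{cases}$$
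This function is bounded and continuous. Apply (14) to the bounded elements $g_1$ and $\Psi_\pm(e\pm h^2\psi_1)$. Then (15) and (16) give $\dot V_0\le-3\sigma/4+\psi_3$ for a fixed positive $\psi_3\in I$.

Choose $g_0\in\mathcal O$ with $\partial^eg_0\ge\psi_3+2\psi_0+|\psi|$. By (14), the derivative of $V_0-g_0$ is at most $-\sigma/2-\psi_0-|\psi|$. A real multiple of $V_0-g_0$ is the required $V$. □

**PROPOSITION 4.4.** *There are $\Omega\in q$ and a real $C$ such that every motion with $(s,x)\in\Omega$ passes through the zones in decreasing order. On any time interval spent in one zone,*
$$\int\Big(\sigma+|f|+\frac{|\dot x-X^e|}h\Big)dt\le C.\tag{17}$$
*If the motion is defined for all large $t$ and $(s,x)$ has type $q$, then $y$ converges, and every $g\in\mathcal O$ has integrable derivative along the motion.*

*Proof.* The constant in the first estimate of (11) is uniform over the states, because the corresponding ratio attains its maximum. Transfer this estimate and Lemma 4.3 to a member $\Omega$ of $q$. Lemma 4.3(a) gives the ordering. The function $V$ is locally Lipschitz along a motion, and integrating Lemma 4.3(b) gives (17).

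A motion of type $q$ eventually stays in one zone, so $\int|\dot y|\,dt<\infty$. For $g\in\mathcal O$, (11) gives $|\dot g|\le|\partial^eg|+\sigma+|f|$. Apply Lemma 4.3(b) with $\psi=\partial^eg$. □

## 5. Proof of Theorem 1.2

We say that *stage $d$* holds if there are orthonormal coordinates $w=(x,z)\in\mathbf R^d\times\mathbf R^{m-d}$ such that

- the curve $(s,x)$ is generic, with field $K$;
- for some $a\in K^{m-d}$ with $\nabla_xa\preceq1$, the function $|z-a|+h_*$ is small.

Stage $0$ holds with $a=0$.

Elements of $K^{m-d}$ are called *centers*. A center $a$ is *admissible* if $z-a$ is small. By (S1), every admissible center has bounded gradient. The stage is *final* if $z-a=O(h_*)$ for some center. Stage $m$ is final. We shall show that every stage that is not final leads to a higher one.

**Distances to definable sets.** Below, $S$ and $W$ are definable families of subsets of $\mathbf R^m$, evaluated at $s=s(t)$. Dimension refers to the fibers. A *$d$-graph* is the graph, in some orthonormal coordinates, of a definable $C^1$ map $a(s,x)$, $x\in\mathbf R^d$, with open domain and bounded $x$-derivative. For large $t$, a family of dimension $d$ is a finite union of $d$-graphs and a family of lower dimension. This follows by splitting it according to its tangent planes and applying cell decomposition.

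**LEMMA 5.1.** (a) *At stage $d$, if $\dim S\le d$, there are finitely many centers $a_l$ and $c>0$ such that $\operatorname{dist}(w,S)\ge c\min_l|z-a_l|$.*

(b) *Let $W$ be a nonempty $d'$-graph, $d'\ge1$. Suppose that every $S$ of dimension less than $d'$ satisfies $\operatorname{dist}(w,S)>0$ and*
$$\operatorname{dist}(w,W)+h_*=o(\operatorname{dist}(w,S)).$$
*Then stage $d'$ holds.*

*Proof.* (a) Over a member of the type of $(s,x)$, the set $S$ is a finite union of graphs of centers $a_l$. Add an admissible center $a$ to this list. Suppose that a point of $S$ lies at distance $\delta\le|z-a|$ from $w$. Since $\delta$ is small, this point is $(\hat x,a_l(\hat x))$ for some $l$, and $(a_l-a)(\hat x)=O(|z-a|)$. By Lemma 3.1 and (S2), $\nabla_x(a_l-a)=o(1)$ between $x$ and $\hat x$. Hence $|z-a_l(x)|=O(\delta)$.

(b) Write $W$ as $z=a(s,x)$, $x\in\mathbf R^{d'}$. Let $N$ be any closed nowhere dense definable set that contains $\{x_1=0\}$ and the boundary of the domain of $a$. Put $S_s=\overline{W_s}\cap(N_s\times\mathbf R^{m-d'})$. This family has dimension less than $d'$. Following the graph above a shortest segment to $N_s$ gives
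$$\operatorname{dist}(w,S)\le C\big(\operatorname{dist}(w,W)+\operatorname{dist}(x,N_s)\big).$$
Therefore $\operatorname{dist}(x,N_s)\ge c\operatorname{dist}(w,S)>0$. So $(s,x)$ is generic and $\operatorname{dist}(w,W)+h_*$ is small. It follows that $(s,x)$ lies in the domain of $a$ and that $|z-a|=O(\operatorname{dist}(w,W))$. □

**Two kinds of frames.** Suppose that stage $d$ holds. Let $a$ be admissible, and put $P=(x,a)$ and $Q=\nabla_xa$.

If $h\in K_{>0}$ is small, then $(P,h)$ is a frame by (S1). We call it a *ball frame*. At times when $z-a=O(h)$, we seek $\tilde x=x+h(s,x)u$ such that
$$y=\frac{w-P(s,\tilde x)}{h(s,\tilde x)}$$
satisfies $U_1=\dots=U_d=0$ at $(s,\tilde x)$. By (S1) and (S2), these equations read
$$(\mathrm{Id}+Q^TQ)u=Q^T(z-a)/h+o(1),$$
where the error tends to zero in $C^1$ on bounded sets of $u$. They have a unique solution in any sufficiently large fixed ball, and it is $C^1$ in $t$. If $h(s,\tilde x)\ge h_*$, we obtain a motion $(s,\tilde x,y)$, for a suitable $R$.

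The same computation, with the number $|z-a|$ in place of $h$, produces the orthogonal projection $P(s,\hat x)$ of $w$ on the graph of $a$. Put $r=|w-P(s,\hat x)|$. Then $r$ is comparable to $|z-a|$, and $\hat x-x=O(r)$.

For any gap, $(P,\rho)$ is a frame by Lemma 3.2, with $(x,\rho)$ playing the role of $x$ in §4. We call it a *sphere frame*. Its constraints say that $y$ is a unit normal to the graph. Thus $(s,\hat x,r)$ and $y=(w-P(s,\hat x))/r$ form a motion when $r>0$ and $r\ge h_*$.

When $r=h(s,\hat x)$, uniqueness shows that the ball frame and the sphere frame give the same base point and the same $y$. They then give the same value of $F$.

**LEMMA 5.2.** *Suppose that the stage is not final and that, for each $h\in K_{>0}$, either $r/h\to0$ or $\limsup r/h=\infty$. Then $r/h\to\infty$ whenever the second alternative holds.*

*Proof.* Let $\mathcal B$ and $\mathcal A$ be the sets of $h$ satisfying the first and the second alternative. They form a gap. Suppose that the conclusion fails.

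Apply §4 to the sphere frame of this gap. Take $\Omega$ from Proposition 4.4. Shrink it so that Lemma 4.3(a) holds on it and so that, for each linked pair,
$$(e_{j+1}-e_j)/\rho^2\le\partial^{e_j}g_j\quad\text{on }\Omega,\qquad g_j\text{ bounded on }\Omega.\tag{18}$$
The set $\Omega$ contains a band $h_1\le\rho\le h_2$ with $h_1\in\mathcal A$ and $h_2\in\mathcal B$. Enlarging $h_1$ within $\mathcal A$, we may assume that $h_1\ge h_*$ and that $r<h_1$ at arbitrarily late times.

Put $\lambda=\rho/h_1$. Along the motion, $\lambda(t)=r/h_1(s,\hat x)$ is unbounded and returns below $1$ at arbitrarily late times. The motion lies over $\Omega$ whenever $\lambda(t)\ge1$.

Let $q_1$, with field $L_1$ and ring $\mathcal O_1$, be the type of the gap whose lower part is $\{h:h\preceq h_1\}$. Since $\Omega\in q_1$, the functions $e_j$ and $g_j$ define elements of $L_1$. Each member of $q_1$ has the following property: there is a real $\lambda_0$ such that, for every real $M$, it contains $(s,\hat x,r)$ at all sufficiently late times with $\lambda_0\le\lambda(t)\le M$.

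*Step 1: a rising zone and a falling zone.* A passage of $\lambda(t)$ from $M$ to $M^{J+1}$ contains $J$ successive crossings of the intervals $[M^i,M^{i+1}]$. There are at most $J-1$ changes of zone during the passage, so one crossing takes place within a single zone.

Hence some zone is *rising*: for arbitrarily large $M$, it contains upward crossings of one such interval at arbitrarily late times. Likewise some zone is *falling*. Let $e$ and $e'$ be their reference levels, and put $\beta=\partial^e\lambda/\lambda$ and $\beta'=\partial^{e'}\lambda/\lambda$ in $L_1$. We claim that
$$\beta>\partial^eg\quad\text{and}\quad-\beta'>\partial^{e'}g\qquad\text{for all }g\in\mathcal O_1.\tag{19}$$

Suppose that $\beta\le\partial^eg$. On a member of $q_1$, the function $G=\log\lambda-g$ satisfies $\partial^eG\le0$, and $\rho\nabla_{(x,\rho)}G$ is bounded. By (17), the increase of $G$ during a late rising crossing is bounded independently of $M$. But this increase is $\log M+O(1)$. This contradiction proves the first inequality, and the second is symmetric.

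In particular $\beta>0>\beta'$, so $e\ne e'$. Put $\Delta=|e-e'|/\rho^2$. By (9) and (F2), $\beta-\beta'\preceq\Delta$, and therefore $\beta,\beta'\preceq\Delta$. Using (19) and (9) again, we find that every $b\in L_1$ between $e$ and $e'$ satisfies
$$\partial^b\lambda/\lambda\preceq\Delta,\qquad\partial^bg\prec\Delta\quad(g\in\mathcal O_1).\tag{20}$$

Among the consecutive pairs $e_j,e_{j+1}$ between $e$ and $e'$, take the widest in $L_1$. Its width is comparable to $\rho^2\Delta$. By (18) and (20), it is not linked. So for every real $\kappa\in[1/4,3/4]$, the level
$$b=e_j+\kappa(e_{j+1}-e_j)$$
can only be crossed downward over $\Omega$.

*Step 2: extension of this barrier to small radii.* Regard $\lambda$ as a constant parameter adjoined to $s$. Then $(P,\lambda h_1)$ is a ball frame over $L_1$, with $R=2$. Indeed, its derivations are $\tilde\partial_i=\partial_i+\lambda(\partial_ih_1)\partial_\rho$, and (F1), (F2) follow from Lemma 3.2.

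Choose the real number $\kappa$ so that the distance from $b$ to each critical level of this frame is at least a positive real multiple of $\rho^2\Delta$. Each critical level excludes at most one $\kappa$. By Lemma 4.2, the states of this frame with level $b$ have $\Delta\preceq\sigma$.

Let $\tilde\partial^b$ be the derivation (8) for this frame. Put $\delta=\partial^b-\tilde\partial^b$ and $Y=(P,\rho)$. Then $\delta$ is a combination of $\partial_1,\dots,\partial_d,\partial_\rho$. By (8), $\delta Y$ is orthogonal to $\tilde\partial_iY$ for $1\le i\le d$. The derivation $\delta-\rho(\partial^b\lambda/\lambda)\partial_\rho$ annihilates $\lambda$, so it is a combination of these $\tilde\partial_i$. Consequently
$$|\delta Y|\le\rho\,|\partial^b\lambda/\lambda|\preceq\rho\Delta.$$
By (F1) and (F2), $\delta g\prec\Delta$ for $g\in\mathcal O_1$. Then (20) gives $\tilde\partial^bg\prec\Delta$.

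By (12), all states of the ball frame with level $b$ are fast. By (10), $\frac d{dt}(F-b)<0$ at these states. Transfer gives the same inequality in the frame $(P,\lambda_1h_1)$, for a fixed large real $\lambda_1$.

Let $\chi(t)$ be $F-b$, computed in the sphere frame when $\lambda(t)\ge\lambda_1$ and in this ball frame when $\lambda(t)\le\lambda_1$. In the latter case $|y|\le1+o(1)$. The two definitions agree when $\lambda(t)=\lambda_1$. At a late zero of $\chi$, each applicable expression has negative derivative. Hence $\chi$ eventually has a constant sign.

*Step 3: contradiction.* One of $e,e'$ lies on the side of $b$ opposite to the motion. Suppose it is $e$; the other case is symmetric. During the late rising crossings,
$$|f|\ge|b-e|/\rho^2\ge c|\beta|,$$
with $c>0$ independent of $M$. Thus $|\frac d{dt}\log\lambda|$ is at most a constant times the integrand of (17). This bounds $\log M$ independently of $M$, which is impossible. □

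**Passing to a higher stage.** Suppose that stage $d$ is not final. Say that a center $a'$ *improves* $a$ if $a'\ne a$ and $z-a'=o(|a'-a|)$.

*Case 1: every center can be improved.* For each $a$, the function $|z-a|$ is then asymptotic to an element $h_a\in K_{>0}$, and some $a'$ has $h_{a'}\prec h_a$. Also $h_*\prec h_a$, because the stage is not final.

Call $S$ *close* if $\operatorname{dist}(w,S)=O(h_a)$ for all $a$. This is equivalent to $\operatorname{dist}(w,S)=o(h_a)$ for all $a$. If a nonempty $S$ is not close, then for some $a$ the element $\operatorname{dist}((x,a),S)$ of $K$ is infinitely larger than $h_a$. In that case $\operatorname{dist}(w,S)\ge h_a$ eventually. It follows that a finite union is close only if one of its terms is.

Let $d'$ be the least dimension of a close family; $\mathbf R^m$ is close. Lemma 5.1(a) gives $d'>d$. Some $d'$-graph is close, and Lemma 5.1(b) gives stage $d'$.

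*Case 2: some center $a$ cannot be improved.* This center is admissible, since an admissible center improves every inadmissible one.

Suppose that $0<\limsup r/h<\infty$ for some $h\in K_{>0}$. Then $h$ is small and $h_*\prec h$. Proposition 4.4, applied to the ball frame, shows that $y=(y_x,y_z)$ converges. Hence
$$(z-a)/h=y_z-Qy_x+o(1)$$
converges to some $c\ne0$, and $a+hc$ improves $a$. This is a contradiction. So Lemma 5.2 applies, and $r/h$ tends to $0$ or $\infty$ for every $h\in K_{>0}$.

We check that $r>0$ eventually. This is clear unless $r=o(h)$ for all $h\in K_{>0}$, which forces $h_*=0$. In that case the derivative of $z-a$ is a definable function $c(s,x,z)$, locally Lipschitz in $z$. Let $c_0=c(s,x,a)\in K^{m-d}$.

- If $c_0=0$, Gronwall's inequality shows that $z-a$ vanishes either identically or never. The first is excluded because the stage is not final.
- If $c_0\ne0$, continuity and transfer give $h\in K_{>0}$ such that one component of $c$ has a fixed strict sign for $|z-a|\le h$. That component of $z-a$ is eventually strictly monotone, so it eventually does not vanish.

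Thus $(s,\hat x,r)$ has the type of a gap, and $h_*=o(r)$. Proposition 4.4, applied to the sphere frame, shows that $(z-a)/r$ has a nonzero limit. Rotate the $z$-coordinates so that this limit lies on the first axis. The $(d+1)$-graph
$$W=\{z_j=a_j(s,x),\ j\ge2\}$$
satisfies $\operatorname{dist}(w,W)=o(r)$.

For any center $a'$, the ratio $|a'-a|/r$ tends to $0$ or $\infty$, so $|z-a'|\ge cr$. By Lemma 5.1(a), $\operatorname{dist}(w,S)\ge cr$ whenever $\dim S\le d$. Lemma 5.1(b) now gives stage $d+1$.

**End of the proof.** We reach a final stage, with an admissible center $a$ such that $z-a=O(h_*)$. If $h_*=0$, then $w$ is a definable function of the generic curve $(s,x)$, and we take $p=w$.

If $h_*>0$, use the ball frame $(P,h_*)$ and take $p=P(s,\tilde x)$. Then $w-p=O(h_*)$, and $(s,\tilde x)$ is generic by (S2). This gives (a), and Proposition 4.4 gives (b). In both cases $p$ is bounded and non-oscillating, so it converges, and so does $w$. □

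## 6. Shadowing: proofs of Theorems 1.3 and 1.1

For functions on $[T,\infty)$, put $\|u\|_\omega=\sup_{t\ge T}t^\omega|u(t)|$. The next lemma is a dichotomy argument of a classical kind; see Coppel (1978).

**LEMMA 6.1.** *Let $A=B\operatorname{diag}(\lambda_i)B^T$ be continuous, where $B$ is orthogonal, $C^1$, and $\int|\dot B|\,dt<\infty$. Suppose that each $t\lambda_i(t)$ has a limit in $[-\infty,\infty]$ different from the real number $\omega$. For large $T$ and continuous $M,f$ with $\|M\|_\omega+\|f\|_{\omega+1}<\infty$, the equation*
$$\dot\delta=-A\delta+AM+f$$
*has a solution that depends linearly on $(M,f)$ and satisfies $\|\delta\|_\omega\le C(\|M\|_\omega+\|f\|_{\omega+1})$. The constant $C$ does not depend on $T$.*

*Proof.* Put $u=t^\omega B^T\delta$ and $a_i=\lambda_i-\omega/t$. For large $t$, each $a_i$ has constant sign and $|\lambda_i|+1/t\le C|a_i|$. The equation becomes
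$$\dot u_i=-a_iu_i+\phi_i+(\dot B^TBu)_i,\qquad|\phi_i|\le C|a_i|\big(\|M\|_\omega+\|f\|_{\omega+1}\big).$$
Use variation of constants, from $T$ if $a_i>0$ and from $\infty$ if $a_i<0$. The kernel is at most $1$, and its integral against $|a_i|$ is at most $1$. The last term therefore defines an operator of norm $O(\int_T^\infty|\dot B|\,dt)$ on bounded functions. A Neumann series gives the solution. □

*Proof of Theorem 1.3.* We may assume $1<\nu'<\nu$. Put $G(t,w)=-\nabla_wE(s(t),w)$ and $M=w-\hat w$. Let $\mathcal N$ be the set of $N>1$ for which some $C^1$ curve $v$ satisfies
$$v-w=O(t^{-\nu'}),\qquad\dot v-G(t,v)=O(t^{-N}).$$
Taking $v=\hat w$ shows that $\nu\in\mathcal N$.

Let $N\in\mathcal N$, and let $\mu$ be rational with $0<\mu<\min(N-1,\nu')$. Theorem 1.2, applied to $v$ with $h_*=t^{-\mu}$, gives a curve $p$ with $w-p=O(t^{-\mu})$. Diagonalize the symmetric matrix $A=\nabla_w^2E(s,p)$ over the real closed field of $(s,p)$. The entries of the orthogonal matrix have integrable derivatives, by Theorem 1.2(b). The functions $t\lambda_i$ have limits, by non-oscillation. So Lemma 6.1 applies for some $\omega\in(\nu',\nu)$.

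Define
$$\mathcal R(t,u)=G(t,w+u)-G(t,w)+Au.$$
This function vanishes at $u=0$. For $u=O(t^{-\omega})$, its Lipschitz constant is $O(t^{-\mu})$.

Solve $\dot\delta=-A\delta+AM$ with $\delta=O(t^{-\omega})$, and put $v_1=\hat w+\delta$. Then $v_1-w=\delta-M$ and
$$\dot v_1-G(t,v_1)=-\mathcal R(t,\delta-M)=O(t^{-\mu-\nu'}).$$
Hence $\mu+\nu'\in\mathcal N$. It follows that $N^*=\sup\mathcal N$ satisfies $N^*\ge\min(N^*-1,\nu')+\nu'$. Since $\nu'>1$, this forces $N^*>2$.

We may therefore carry out the construction with $\mu>1$. The Lipschitz constant of $\mathcal R$ is now $o(1/t)$, and $\|M\|_\omega\to0$ as $T\to\infty$. By Lemma 6.1 and the contraction principle, for large $T$ the equation
$$\dot\delta=-A\delta+AM+\mathcal R(t,\delta-M)$$
has a solution with $\|\delta\|_\omega\le1$. Then $w_*=\hat w+\delta$ solves $\dot w_*=G(t,w_*)$. □

*Proof of Theorem 1.1.* Multiply each $E_j$ by a compactly supported semialgebraic $C^3$ function of $(w^1,\dots,w^j)$, equal to $1$ on a ball much larger than $\sup|w_n|$. The costs become definable, with bounded derivatives up to order three. The cascade is unchanged near the sequence.

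Let $w(t)=w_n$ on $[\tau_n,\tau_{n+1}]$, except on a final subinterval of length $2^{-n-1}\gamma_n$, where $w$ moves linearly to $w_{n+1}$. By A2, the function $w(t)-\int_0^t\overline H(w)$ converges at rate $O(t^{-\nu})$. So there is a $C^1$ curve $\hat w$ with
$$\frac{d\hat w}{dt}=\overline H(w),\qquad w-\hat w=O(t^{-\nu}).\tag{21}$$

We need one remark. Let $(t,\theta(t))$ be a non-oscillating solution of a definable ODE. Choose a minimal set $s$ of its coordinates, starting with $t$, of which the other coordinates are eventually definable functions. Then $s$ is a driver. Otherwise it would eventually lie in a cell that is not open, and one coordinate other than $t$ would be a definable function of the preceding ones. By genericity, $\theta$ is a $C^2$ function of $s$ on an open set containing the tail of the driver.

(a) We construct $w_*^i$ by induction, in such a way that $(t,w_*^1,\dots,w_*^i)$ is non-oscillating. Suppose that the preceding layers have been constructed, with a loss $\epsilon'<\min(\epsilon,\nu-i)$ in the exponents. By the remark, $E_i(w_*^1,\dots,w_*^{i-1},\cdot)$ is a potential over a driver. By (21),
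$$\frac{d\hat w^i}{dt}=-\nabla_{w^i}E_i(w_*^1,\dots,w_*^{i-1},w^i)+\phi,\qquad\phi=O\big(t^{-(\nu-i+2)+\epsilon'}\big),$$
where $\phi=0$ if $i=1$. Replace $\hat w^i$ by $\hat w^i+\int_t^\infty\phi$. Theorem 1.3 then applies with exponent $\nu-i+1-\epsilon'>1$, and gives $w_*^i$ with the stated estimate. This solution is bounded, and eventually lies where the costs were not modified. Theorem 1.2 with $h_*=0$ gives the non-oscillation needed for the next step.

(b) Apply (a) with $j=k-1$ and $\epsilon<\nu-k+1$. By (21),
$$\frac{d\hat w^k}{dt}=-\nabla_{w^k}E_k(w_*^1,\dots,w_*^{k-1},\hat w^k)+O(t^{-N}),$$
where $N=\min(\nu,\nu-k+2-\epsilon)>1$. Theorem 1.2, with $0<\mu<N-1$, shows that $\hat w^k$ converges. The other layers converge because the $w_*^i$ are bounded and non-oscillating. Thus $w_n$ has a limit $w_\infty$. Since $\hat w$ is bounded and its derivative tends to $\overline H(w_\infty)$, this limit is an equilibrium. □

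## 7. An application to neural network learning

Consider a feedforward network with $k\ge2$ layers. Layer $j$ has weights $w^j$ and a local error $e_j(w^1,\dots,w^j,\xi)$ on the example $\xi$. All layers are updated simultaneously by
$$w_{n+1}^j-w_n^j=-\gamma_n\nabla_{w^j}e_j(w_n^1,\dots,w_n^j,\xi_n).\tag{22}$$

**COROLLARY 7.1.** *Assume that the $\xi_n$ are independent and identically distributed on a finite training set, and that each $e_j(\cdot,\xi)$ is real analytic. Let $\gamma_n=c(n+1)^{-\alpha}$, with $c>0$ and $1-\frac1{2k}<\alpha\le1$. Then, from any deterministic initial condition, almost surely the sequence* (22) *is either unbounded or converges to a point at which each layer is critical for its own mean error.*

*Proof.* The mean errors $E_j=\mathbf E\,e_j(\cdot,\xi_0)$ are analytic. The noise is a martingale difference, and its conditional variance is a continuous function of $w_n$. Theorem 2.1 applies. □

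For two layers, analytic errors, independent examples from a finite set, and $\alpha>3/4$, this removes the assumption of isolated equilibria from Propositions 8.2 and 8.3 of Benaïm (1996). Under the same conditions, the connected set of equilibria in his Proposition 8.2 reduces to a single point.

## REFERENCES

M. BENAÏM (1996), *A dynamical system approach to stochastic approximations*, SIAM J. Control Optim., 34, pp. 437–472.

M. BENAÏM (2016), *On strict convergence of stochastic gradients*, arXiv:1610.03278.

R. CHILL AND M. A. JENDOUBI (2003), *Convergence to steady states in asymptotically autonomous semilinear evolution equations*, Nonlinear Anal., 53, pp. 1017–1039.

W. A. COPPEL (1978), *Dichotomies in Stability Theory*, Lecture Notes in Math. 629, Springer-Verlag, Berlin.

A. DANIILIDIS AND D. DRUSVYATSKIY (2017), *Sweeping by a tame process*, Ann. Inst. Fourier, 67, pp. 2201–2223.

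S. DEREICH AND S. KASSING (2021), *Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes*, arXiv:2102.09385.

L. VAN DEN DRIES (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge.

L. VAN DEN DRIES AND C. MILLER (1996), *Geometric categories and o-minimal structures*, Duke Math. J., 84, pp. 497–540.

S.-Z. HUANG AND P. TAKÁČ (2001), *Convergence in gradient-like systems which are asymptotically autonomous and analytic*, Nonlinear Anal., 46, pp. 675–698.

K. KURDYKA (1998), *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48, pp. 769–783.

K. KURDYKA, T. MOSTOWSKI, AND A. PARUSIŃSKI (2000), *Proof of the gradient conjecture of R. Thom*, Ann. of Math., 152, pp. 763–792.

J.-M. LION AND J.-P. ROLIN (1997), *Théorème de préparation pour les fonctions logarithmico-exponentielles*, Ann. Inst. Fourier, 47, pp. 859–884.

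V. B. TADIĆ (2015), *Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema*, Stochastic Process. Appl., 125, pp. 1715–1755.

*Non-oscillation of real analytic gradient trajectories* (2026), preprint, arXiv:2612.21513.

*Non-oscillation of gradient trajectories for definable potentials* (2026), preprint, arXiv:2612.33902.
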